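\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\title{The Price of the Median in Transductive Leave-One-Out Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Median of Level-Set Aggregation ends by taking the median of several leave-one-out (LOO) rules, of which an unknown fraction $\rho>1/2$ have small loss. We ask whether any other deterministic way of combining such rules does better. The answer depends on the number $q$ of possible labels. Let $\kappa=\rho/(2\rho-1)$. The median multiplies the loss of the good rules by at most $2\kappa$, with no remainder. For every factor strictly between $\kappa$ and $2\kappa$, the optimal remainder in the total loss is $\Theta(\log q)$. For a factor below $\kappa$ and large $q$, no remainder independent of the sample size is possible. Thus the median is optimal for real labels, and randomization is worth exactly a factor of two.

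We also show how to avoid this factor when competing with a class of pseudo-dimension $d$. For every bounded monotone loss, we construct deterministic LOO rules with leading constant $1+\eps$. The remainder is $O((d\log(2/\eps)+\log q)/\eps)$ for $q$ labels and $O(d^2\log^4n/\eps^2)$ for arbitrary real labels.
\end{abstract}

\section{Introduction}

A transductive leave-one-out rule predicts each of $n$ labels from the other $n-1$, with all covariates known. It is judged by the sum of its $n$ losses on the given sample. Its guarantee must hold for every labeling, so a deterministic rule faces labels chosen with full knowledge of how it predicts.

For the $0$--$1$ loss, determinism costs almost nothing. A rule is an orientation of a graph or hypergraph \citep{HLW,Long,Asilis}, and fractional orientations can be rounded by a matching argument. For binary classes of VC dimension $d$, \citet{MQZ} obtain in this way a deterministic rule with $L^*+O(\sqrt{dL^*}+d)$ mistakes, where $L^*$ is the loss of the best hypothesis. For convex losses, a random prediction can be replaced by its mean.

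For losses that are only monotone in the size of the error, the standard substitute is the median. \citet{QX} use it as the outer layer of Median of Level-Set Aggregation (MLSA). Their inner layer supplies one LOO rule per tolerance level. A fraction $\rho>1/2$ of these rules are good, but which ones depends on the labels. Their analysis charges a factor $2/(2\rho-1)$ for taking the median. More recently, \citet{GQ} obtained the deterministic bound $L^*+O(\sqrt{L^*\log|\cH|}+\log|\cH|)$ for finite classes and continuous monotone losses. Their rule uses the visible labels to coordinate the $n$ predictions, as the players of a hat-guessing game would. Related ideas have been used to derandomize auctions \citep{Aggarwal,BNW}.

The median uses no such coordination. It looks only at the candidate predictions for the current point. We therefore ask:
\begin{center}
\emph{Can a deterministic outer layer that knows the base rules completely beat the median?}
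\end{center}
Let $B_\rho$ be the smallest number such that a fraction $\rho$ of the base rules have total loss at most $B_\rho$. We seek a rule with total loss at most $CB_\rho+R$ on every labeling, where $R$ does not depend on $n$.

We prove the following results.
\begin{enumerate}
\item For fixed $\rho\in(1/2,1)$ and $C$, and a large number $q$ of labels, the best remainder is
\[
R=\begin{cases}
0,&C\ge2\kappa,\\
\Theta(\log q),&\kappa<C<2\kappa,\\
\infty,&C<\kappa,
\end{cases}
\qquad\text{where }\kappa=\frac{\rho}{2\rho-1}.
\]
Randomized rules attain $C=\kappa$ with $R=0$. With real labels, deterministic rules need $R=\Omega(n)$ for every $C<2\kappa$. We know of no earlier separation of this kind for LOO prediction with a monotone loss.
\item The optimal remainder for derandomizing an arbitrary LOO rule at factor $1+\eps$ is $\Theta(\log q/\eps)$, for $q^{-1/40}\le\eps\le1/24$. The upper bound is an application of known rounding methods for packing programs \citep{HS}. Our contribution is the lower bound.
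\item For classes of pseudo-dimension $d$, we obtain deterministic oracle inequalities with leading constant $1+\eps$.
\begin{itemize}
\item With $q$ labels, the complexity term is $d\log(2/\eps)+\log q$. The term $\log|\cH|$ of \citet{GQ} can be of order $d\log(nq/d)$ for a $q$-valued class.
\item With arbitrary real labels, the remainder is $O(d^2\log^4n/\eps^2)$. The class may be infinite, the labels unbounded and the loss discontinuous.
\end{itemize}
\end{enumerate}

The lower bounds rest on one idea. To coordinate, each predictor needs to know what the base rules recommend to the others. We let these recommendations depend on digits of the labels that do not affect the loss. With enough digits, the recommendations behave like private random signals, although the base rules are deterministic and public.

Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:outer} determines the price of the outer layer. Sections~\ref{sec:finite} and~\ref{sec:real} prove the oracle inequalities.

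\section{Problem Setup}\label{sec:setup}

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The vector $y_{-i}$ is $y$ with coordinate $i$ removed. Logarithms are natural unless a base is shown.

Fix covariates $x_1,\dots,x_n$ and a label set $\cY\subseteq\R$. A \emph{monotone loss} is $\ell(a,y)=\varphi(|a-y|)$, where $\varphi:[0,\infty)\to[0,1]$ is nondecreasing. A \emph{deterministic rule} is a tuple $f$ of maps $f_i:\cY^{n-1}\to\R$. Its total loss on $y\in\cY^n$ is
\[
L_y(f)=\sum_{i=1}^n\ell\bigl(f_i(y_{-i}),y_i\bigr),
\]
which is $n$ times its LOO error. In a \emph{randomized rule}, each $f_i(y_{-i})$ is a finitely supported distribution, and $L_y(f)$ is the expected total loss. We impose no computational or measurability restrictions.

An \emph{instance} consists of $n$, $\cY$, a monotone loss, and deterministic base rules $g^1,\dots,g^N$. For $\rho\in(1/2,1)$, let $B_\rho(y)$ be the $\lceil\rho N\rceil$-th smallest of the losses $L_y(g^t)$. In MLSA, $t$ ranges over the tolerance grid, and the level-set growth condition is used to bound $B_\rho(y)$. For $C\ge0$, define
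\[
R_\rho(C,q)=\sup_{\text{instances with }|\cY|\le q}\ \inf_{f\text{ deterministic}}\ \max_{y\in\cY^n}\ \bigl(L_y(f)-CB_\rho(y)\bigr)_+ .
\]
The rule $f$ may depend on the whole instance and may predict any real number. Throughout, $\kappa=\rho/(2\rho-1)$.

\section{The Price of the Outer Layer}\label{sec:outer}

We first give a randomized outer layer and round it. We then prove the lower bounds, which are collected with the upper bounds in Theorem~\ref{thm:main}.

\subsection{Trimming and Rounding}

\begin{proposition}\label{prop:trim}
In every instance, the pointwise median of the base rules has loss at most $2\kappa B_\rho(y)$ for all $y$. Some randomized rule has loss at most $\kappa B_\rho(y)$ for all $y$.
\end{proposition}

\begin{proof}
Let $r=\lceil\rho N\rceil$, and let $G$ be a set of $r$ rules with loss at most $B_\rho(y)$. The first claim is the argument of \citet{QX}, with the count kept exact. At each index, at least $N/2$ rules have loss at least that of the median, and at least $r-N/2$ of them are in $G$. Summing over indices bounds the loss of the median by $rB_\rho(y)/(r-N/2)\le2\kappa B_\rho(y)$.

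For the second claim, sort the $N$ predictions at an index. Discard the $N-r$ smallest and the $N-r$ largest, and choose uniformly among the other $2r-N$. In any block of consecutive predictions, a largest loss occurs at an end. Removing a largest loss from an end $N-r$ times leaves the $r$ smallest losses, and removes only discarded predictions. Hence the retained losses sum to at most the losses of $G$ at this index. The total loss is at most $rB_\rho(y)/(2r-N)\le\kappa B_\rho(y)$.
\end{proof}

The next lemma needs no monotonicity. In substance it is a special case of the rounding results of \citet{HS} for column-sparse assignment--packing programs. We include a short proof. It combines the usual induction for the Lov\'asz local lemma with the symmetric-polynomial tail bound of \citet{SSS}.

\begin{lemma}\label{lem:round}
Suppose each index $i$ has its own set of at most $q$ labels, its own action set, and an arbitrary loss $\ell_i$ with values in $[0,1]$. For every randomized rule $\mu$ and every $\eps\in(0,1]$, there is a deterministic rule $f$ such that
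\[
L_y(f)\le(1+\eps)L_y(\mu)+\Bigl\lceil\frac3\eps\log\frac{4q}\eps\Bigr\rceil\qquad\text{for all }y.
\]
Moreover, $f_i(y_{-i})$ always lies in the support of $\mu_i(y_{-i})$.
\end{lemma}

\begin{proof}
Let $k$ be the remainder in the statement, and put $\Lambda_y=L_y(\mu)$. A \emph{line} is a pair $e=(i,y_{-i})$. It contains the at most $q$ labelings that extend $y_{-i}$. Draw an action $a_e\sim\mu_i(y_{-i})$ independently for every line. Put $X_{e,y}=\ell_i(a_e,y_i)$ if $e$ contains $y$, and $X_{e,y}=0$ otherwise.

Call a set $S$ of lines \emph{valid} if $\sum_{e\in S}X_{e,y}\le(1+\eps)\Lambda_y+k$ for all $y$. Subsets of a valid set are valid. Let $Z(S)=\PP(S\text{ is valid})$. We show by induction on $|S|$ that
\begin{equation}\label{eq:induct}
Z(S)\ge(1-\eps/4)\,Z(S\setminus\{e\})\qquad\text{for all }e\in S.
\end{equation}
Since $Z(\emptyset)=1$, the set of all lines is then valid with positive probability, which proves the lemma.

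Let $S'=S\setminus\{e\}$. If $S'$ is valid and $S$ is not, then some $y$ on $e$ satisfies
\[
X:=\sum_{e'\in S'}X_{e',y}>(1+\eps)\Lambda_y+k-1 .
\]
Call this event $F_y$. It has probability zero if $\Lambda_y=0$, so assume $\Lambda_y>0$. All summands lie in $[0,1]$. Hence on $F_y$, summing over ordered tuples of distinct lines of $S'$,
\[
\sum_{e_1,\dots,e_k}\ \prod_{j=1}^kX_{e_j,y}\ge X(X-1)\cdots(X-k+1)\ge\bigl((1+\eps)\Lambda_y\bigr)^k .
\]
Each product is independent of the validity of $S'\setminus\{e_1,\dots,e_k\}$. By induction, that event has probability at most $(1-\eps/4)^{-k}Z(S')$. The expectations of the products sum to at most $\Lambda_y^k$. Therefore
\[
\PP(F_y\text{ and }S'\text{ is valid})\le\frac{Z(S')}{\bigl((1+\eps)(1-\eps/4)\bigr)^k}\le e^{-\eps k/3}Z(S')\le\frac{\eps}{4q}Z(S').
\]
We used $1+\eps\ge e^{2\eps/3}$ and $1-\eps/4\ge e^{-\eps/3}$. Summing over the labelings on $e$ gives \eqref{eq:induct}.
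\end{proof}

\subsection{Hiding Signals in the Labels}

Fix finite sets $[K]$ of \emph{classes}, $\Omega$ of \emph{signals} and $A$ of \emph{actions}. We compare two games with $n\ge2$ players.

In the \emph{private game}, $b\in[K]^n$ and $\omega\in\Omega^n$ are uniform and independent. A strategy specifies each action $a_i\in A$ as a function of $(b_{-i},\omega_i)$.

In the \emph{tagged game}, each label is a pair $y_i=(b_i,z_i)\in[K]\times[Q]$. We call $z_i$ its \emph{tag}. The signals are fixed, publicly known functions $\omega_i(y_{-i})$. The actions are arbitrary functions $a_i(y_{-i})$.

\begin{lemma}\label{lem:transfer}
Let $\cE\subseteq[K]^n\times\Omega^n\times A^n$. Suppose that every strategy in the private game has $\PP((b,\omega,a)\in\cE)\ge v>0$. Put $u=|\Omega||A|$, and let
\[
Q\ge512\,n^5u^3/v^4 .
\]
Then there are signal functions for the tagged game such that, for every choice of action functions, some labeling $y$ has
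\[
\bigl(b,\ (\omega_i(y_{-i}))_i,\ (a_i(y_{-i}))_i\bigr)\in\cE .
\]
\end{lemma}

\begin{proof}
We pass from the tagged game to the private game one player at a time. A \emph{frozen move} is a pair in $\Omega\times A$, which gives the player's signal and action. A \emph{fresh move} is a map $\Omega\to A$. A player making a fresh move draws an independent uniform signal and applies the map. The number of moves is $u+|A|^{|\Omega|}\le e^u$.

A \emph{profile} $\sigma$ assigns a move $\sigma_j(y_{-j})$ to each player $j$ and each $y_{-j}$. Let $V(\sigma)$ be the probability of $\cE$ when $y$ is uniform and the players follow $\sigma$. Put
\[
\gamma=\frac v{4n},\qquad s=\lceil u^2/\gamma^2\rceil,\qquad D=(KQ)^{n-1}.
\]
The hypothesis gives $Q\ge uns/\gamma^2$.

\emph{Step 1: the problem facing one player has a short description.}
Fix $i$, and let $e$ range over the $D$ values of $y_{-i}$. Let $m_\sigma(e,\omega,a)$ be the probability of $\cE$ given $y_{-i}=e$, when player $i$ has signal $\omega$ and action $a$ and the others follow $\sigma$. This function does not depend on $\sigma_i$. Define $m_{\sigma,z}$ in the same way, conditioning also on $z_i=z$. Then $m_\sigma$ is the average of $m_{\sigma,z}$ over $z\in[Q]$.

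The function $m_{\sigma,z}$ is determined by the restrictions of the tables $\sigma_j$, $j\ne i$, to $z_i=z$. Each restriction has $D/Q$ entries. So, as $\sigma$ and $z$ vary, $m_{\sigma,z}$ ranges over at most $\exp(unD/Q)$ functions. Let $\mathcal F_i$ consist of all averages of $s$ such functions. Then
\[
|\mathcal F_i|\le\exp(unsD/Q)\le\exp(\gamma^2D).
\]
Averaging over $s$ independent uniform tags estimates each value of $m_\sigma$ with expected error at most $1/\sqrt s$. Hence for every $\sigma$ there is $\widehat m\in\mathcal F_i$ with
\begin{equation}\label{eq:approx}
\E_e\max_{\omega,a}\bigl|m_\sigma(e,\omega,a)-\widehat m(e,\omega,a)\bigr|\le u/\sqrt s\le\gamma .
\end{equation}

\emph{Step 2: choosing the signals.}
Draw the $D$ values $\omega_i(e)$ independently and uniformly. For a fixed $\widehat m\in\mathcal F_i$, Hoeffding's inequality shows that
\[
\E_e\min_a\widehat m(e,\omega_i(e),a)\ge\E_e\E_\omega\min_a\widehat m(e,\omega,a)-\gamma
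\]
fails with probability at most $\exp(-2\gamma^2D)$. We can therefore fix $\omega_i$ so that it holds for all of $\mathcal F_i$. By \eqref{eq:approx}, every profile $\sigma$ then satisfies
\begin{equation}\label{eq:swap}
\E_e\min_am_\sigma(e,\omega_i(e),a)\ge\E_e\E_\omega\min_am_\sigma(e,\omega,a)-3\gamma .
\end{equation}
Fix such a signal function for each $i$.

\emph{Step 3: replacing the players.}
Given action functions, begin with the frozen profile $\sigma_i(e)=(\omega_i(e),a_i(e))$. For $i=1,\dots,n$ in turn, replace $\sigma_i(e)$ by the fresh move that sends $\omega$ to a minimizer of $m_\sigma(e,\omega,\cdot)$, where $\sigma$ is the current profile. Before this replacement, $V$ is at least the left side of \eqref{eq:swap}. After it, $V$ equals the first term on the right. So $V$ increases by at most $3\gamma$.

In the final profile all moves are fresh. Conditionally on the tags, it is a strategy for the private game, so its value is at least $v$. The initial value is therefore at least $v-3n\gamma>0$.
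\end{proof}

\paragraph{From games to instances} Identify the label $(b,z)$ with the real number $6b+z/Q$, and use the ramp loss
\[
\varphi(t)=\min\{1,(t-1)_+\}.
\]
The prediction $6b$ has loss $0$ on class $b$ and loss $1$ on every other class. Any real prediction has loss below $1$ on at most one class. Thus every rule is dominated by one that predicts a class and pays $\mathbf 1\{a_i\ne b_i\}$. When $\Omega\subseteq[K]^N$, the signal functions define $N$ base rules: $g^t_i(y_{-i})$ predicts the class in coordinate $t$ of $\omega_i(y_{-i})$. This gives an instance with $KQ$ labels.

\subsection{Optimality of the Median}

\begin{proposition}\label{prop:det}
Let $C<2\kappa$. There are $c,c'>0$, depending on $\rho$ and $C$, with the following property. For all large $n$ there is an instance with at most $e^{c'n}$ labels in which every deterministic rule $f$ satisfies $L_y(f)\ge CB_\rho(y)+cn$ for some $y$.
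\end{proposition}

\begin{proof}
For $\rho'\in(\rho,1)$ put $\theta=1-1/(2\rho')$. As $\rho'\downarrow\rho$, we have $\theta\to1/(2\kappa)$. Choose $\rho'$ and $\eta\in(0,1/2)$ so that
\[
c:=1-\eta-C(\theta+2\eta)>0 .
\]
Let $K=\lceil1/\eta\rceil$. Fix $N$ so large that, for all large $n$,
\[
\frac1{4\eta^2n}+\frac1{\eta\sqrt N}\le\rho'-\rho .
\]
Take $\Omega=[K]^N$ and $A=[K]$. Call $t\in[N]$ \emph{good} if coordinate $t$ of $\omega_i$ differs from $b_i$ for at most $(\theta+2\eta)n$ indices $i$. Let $\cE$ be the event that at least $\rho N$ values of $t$ are good and that $a_i\ne b_i$ for at least $(1-\eta)n$ indices. We show that every private strategy has an outcome in $\cE$.

Fix a strategy, an index $i$ and a value of $b_{-i}$. For distinct classes $\alpha,\beta$ and $H\subseteq[N]$, consider the signal equal to $\alpha$ on $H$ and to $\beta$ elsewhere. Let $F(\alpha,\beta)$ be the family of sets $H$ for which player $i$ does not play $\alpha$ on this signal. For every $H$, either $H\in F(\alpha,\beta)$ or $[N]\setminus H\in F(\beta,\alpha)$. So one of these two families contains at least half of all subsets. It follows that for every class $\alpha$, with at most one exception, some $F(\alpha,\beta)$ has density at least $1/2$.

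Under a uniform $b$, the class $b_i$ is the exception with probability at most $1/K$. Fix $b$ for which this happens at no more than $\eta n$ indices. At every other index, choose $\beta_i\ne b_i$ so that $F_i:=F(b_i,\beta_i)$ has density at least $1/2$. At an exceptional index, choose any $\beta_i\ne b_i$ and let $F_i$ contain all subsets.

Draw $G\subseteq[N]$ by including each element independently with probability $\rho'$. Independently for each $i$, draw $H_i\subseteq G$ by keeping each element with probability $1/(2\rho')$. Each $H_i$ is a uniform subset of $[N]$. Let $H_i'$ be a member of $F_i$ nearest to $H_i$ in Hamming distance. The distance to $F_i$ is $1$-Lipschitz, so its variance is at most $N/4$ by the Efron--Stein inequality. It vanishes with probability at least $1/2$. Hence
\[
\E|H_i\triangle H_i'|\le\sqrt N .
\]
Give player $i$ the signal equal to $b_i$ on $H_i'$ and to $\beta_i$ elsewhere. Every nonexceptional player then errs.

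By Chebyshev's inequality, each $t$ is missing from at most $(\theta+\eta)n$ of the sets $H_i$ with probability at least $\rho'-1/(4\eta^2n)$. The expected number of $t$ that lie in more than $\eta n$ of the sets $H_i\triangle H_i'$ is at most $\sqrt N/\eta$. So the expected number of good $t$ is at least $\rho N$, and some outcome lies in $\cE$.

Every outcome of the private game has probability $v=K^{-(N+1)n}$. Lemma~\ref{lem:transfer} therefore applies with $KQ\le e^{c'n}$. In the resulting instance, every deterministic rule has a labeling with $L_y(f)\ge(1-\eta)n$ and $B_\rho(y)\le(\theta+2\eta)n$.
\end{proof}

\begin{proposition}\label{prop:rand}
Let $C<\kappa$. There is $q_0=q_0(\rho,C)$ with the following property. For every $R$ there is an instance with $q_0$ labels in which every randomized rule $f$ satisfies $L_y(f)\ge CB_\rho(y)+R$ for some $y$.
\end{proposition}

\begin{proof}
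With $\theta$ as above, choose $\rho'$ and $\eta>0$ so that $c:=1/2-2\eta-C(\theta+\eta)>0$. Take $K=2$ and $\Omega=[2]^N$. Let $A$ be a finite $\eta$-net of the distributions on the two classes. The loss of an action is its probability of error.

Fix a private strategy. Draw $b$ uniformly, and independently draw $G$ and $H_1,\dots,H_n$ as in the previous proof. Let $\omega_i$ equal $b_i$ on $H_i$ and the other class elsewhere. Since $H_i$ is uniform, $(b_{-i},\omega_i)$ is independent of $b_i$. The expected total loss of the players is thus $n/2$.

Independently over $t$, coordinate $t$ of the signals errs at most $(\theta+\eta)n$ times with probability at least $\rho'-1/(4\eta^2n)$. Fix $n$ so that this exceeds $\rho$. Then fix $N$ so that, with probability at least $1-\eta$, there are at least $\rho N$ such coordinates. Some outcome has this property and also has total loss at least $(1/2-\eta)n$. Apply Lemma~\ref{lem:transfer} to this event with $v=2^{-(N+1)n}$. Moving a randomized rule to the net changes its loss by at most $\eta n$. We obtain an instance with $q_0=2Q$ labels in which every randomized rule satisfies
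\begin{equation}\label{eq:base}
\max_y\bigl(L_y(f)-CB_\rho(y)\bigr)\ge cn .
\end{equation}

We now amplify \eqref{eq:base} without adding labels. Regard the label set as the group $\mathbb Z_2\times\mathbb Z_Q$. Replace each index $i$ by indices $(i,1),\dots,(i,m)$, and put $\bar y_i=\sum_jy_{ij}$. At $(i,j)$, the new rule $t$ predicts the class $g_i^t(\bar y_{-i})-\sum_{j'\ne j}b_{ij'}$. Its total loss is $mL_{\bar y}(g^t)$.

A class-valued rule $f$ for the large instance induces a randomized rule for the small one. Given $\bar y_{-i}$, sample the other blocks uniformly subject to their sums. Choose $j$ uniformly, and sample the labels $y_{ij'}$, $j'\ne j$, uniformly. Output the prediction of $f$ at $(i,j)$ plus $\sum_{j'\ne j}b_{ij'}$. The loss of this rule on $\bar y$ is the average of $L_y(f)/m$ over all $y$ with block sums $\bar y$. By \eqref{eq:base}, some $y$ has $L_y(f)-CB_\rho(y)\ge cnm$. Take $m$ large.
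\end{proof}

\begin{theorem}\label{thm:main}
Fix $\rho\in(1/2,1)$ and $C\ge0$. For all sufficiently large $q$,
\[
R_\rho(C,q)=\begin{cases}
0,&C\ge2\kappa,\\
\Theta(\log q),&\kappa<C<2\kappa,\\
\infty,&C<\kappa,
\end{cases}
\]
where the implied constants depend only on $\rho$ and $C$.
\end{theorem}

\begin{proof}
The first case is Proposition~\ref{prop:trim}, and the last is Proposition~\ref{prop:rand}. In the middle case, the upper bound follows by applying Lemma~\ref{lem:round}, with $\eps=\min\{1,C/\kappa-1\}$, to the randomized rule of Proposition~\ref{prop:trim}. The lower bound is Proposition~\ref{prop:det} with $n=\lfloor(\log q)/c'\rfloor$.
\end{proof}

The applications in \citet{QX} use $\rho=3/4$ and pay a factor $4$ for the outer layer. For this $\rho$, the optimal factor with real labels is $3$. With $q$ labels, any factor above $3/2$ is available at an additive cost of $O(\log q)$.

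We finish this section by showing that Lemma~\ref{lem:round} also has the right dependence on $\eps$.

\begin{proposition}\label{prop:eps}
There is a universal $c>0$ such that the following holds for all large $q$ and all $\eps\in[q^{-1/40},1/24]$. For some $n$, some set of at most $q$ labels and the ramp loss, there is a randomized rule $\mu$ such that every deterministic rule $f$ satisfies
\[
L_y(f)\ge(1+\eps)L_y(\mu)+\frac{c\log q}{\eps}\qquad\text{for some }y.
\]
\end{proposition}

\begin{proof}
Take $K=3$, $A=[3]$, $\Omega=\{(1,2),(1,3),(2,3)\}$ and $n=\lfloor10^{-4}\eps^{-2}\log q\rfloor$. The rule $\mu$ chooses uniformly between the two classes in the signal. In the private game, let $X_i$ be the loss of player $i$ minus the expected loss of this uniform choice. Let $\cE$ be the event $\sum_iX_i\ge2\eps n$.

Fix a strategy. Both losses have mean $2/3$, so $\E X_i=0$. Also $|X_i|\le1$. Hence $\E[\sum_iX_i\mid b]\ge-1$ with probability at least $1/(n+1)$. Condition on such a $b$. The $X_i$ are now independent, and $X_i$ is a function of $\omega_i$. It is an integer when the signal omits $b_i$ and equals $\pm1/2$ otherwise. So its maximum exceeds its mean by at least $1/6$.

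Independently for each $i$, with probability $24\eps$, replace $\omega_i$ by a signal that maximizes $X_i$. Under this law, $\sum_iX_i$ has mean at least $4\eps n-1$ and variance at most $n$. For large $q$ we have $\eps^2n\ge2$, so $\cE$ has probability at least $1/2$ by Chebyshev's inequality. The likelihood ratio of this law to the uniform law has second moment $(1+1152\eps^2)^n$. By Cauchy--Schwarz, the probability of $\cE$ in the private game is at least
\[
v=\frac{\exp(-1152\eps^2n)}{4(n+1)}.
\]
Lemma~\ref{lem:transfer} requires $O(n^9e^{4608\eps^2n})=O(q^{0.92})$ labels, which is at most $q$ for large $q$. On $\cE$, we have $L_y(f)\ge L_y(\mu)+2\eps n\ge(1+\eps)L_y(\mu)+\eps n$.
\end{proof}

\section{Application to Regression with Finitely Many Labels}\label{sec:finite}

Let $\cH$ be a nonempty class of real-valued functions of pseudo-dimension at most $d$, where $d\ge1$. That is, the sets $\{(i,t):h(x_i)>t\}$ have VC dimension at most $d$. Put
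\[
L^*(y)=\inf_{h\in\cH}\sum_{i=1}^n\ell(h(x_i),y_i).
\]
Suppose an interval $I_i$ is given for each $i$ in a set $U$. Membership of $h(x_i)$ in $I_i$ is decided by two comparisons. For finitely many hypotheses, a comparison with $\ge$ can be made strict by moving its threshold slightly. By Sauer's lemma, the number of sets $\{i\in U:h(x_i)\notin I_i\}$ is therefore at most
\begin{equation}\label{eq:sauer}
\sum_{j\le d}\binom{2|U|}j\le s^{-d}e^{2s|U|}\qquad\text{for every }s\in(0,1].
\end{equation}

We need a randomized rule to round. We use empirical risk minimization on a random half of the sample, and localize its analysis in the manner of \citet[Lemma~2.1]{MQZ}.

\begin{lemma}\label{lem:bag}
For every $\cY\subseteq\R$, monotone loss and $\eps\in(0,1/4]$, there is a randomized rule $\mu$, supported at each $i$ on $\{h(x_i):h\in\cH\}$, such that
\[
L_y(\mu)\le(1+O(\eps))L^*(y)+O\Bigl(\frac d\eps\log\frac1\eps\Bigr)\qquad\text{for all }y.
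\]
\end{lemma}

\begin{proof}
For $S\subseteq[n]$, let $h_S$ minimize the loss on $S$ to within $1$, chosen using only the labels in $S$. Let $S$ be uniform, and let $\nu_i$ be the law of $h_S(x_i)$ given $i\notin S$. The rule predicts the quantile of $\nu_i$ at a uniformly random level in $(\eps,1-\eps)$.

Fix $y$. Put $p_i(t)=\nu_i\{a:\ell(a,y_i)>t\}$ and $\tau_i=\min\{t\ge0:p_i(t)\le\eps\}$. The set $\{a:\ell(a,y_i)>t\}$ is the complement of an interval. For $t\ge\tau_i$, trimming removes all its mass. For $t<\tau_i$, its mass after trimming is at most $p_i(t)/(1-2\eps)$. With $w_i(h)=\min\{\ell(h(x_i),y_i),\tau_i\}$, this gives
\[
(1-2\eps)L_y(\mu)\le\Gamma:=\sum_i\int_0^{\tau_i}p_i(t)\,dt=2\,\E\sum_{i\notin S}w_i(h_S),
\qquad\sum_i\tau_i\le\Gamma/\eps .
\]

Let $\lambda=\log(1+\eps)$ and $\lambda'=-\log(1-\eps)$. Every fixed $W\subseteq[n]$ satisfies
\[
\E\exp\bigl(\lambda|W\setminus S|-\lambda'|W\cap S|\bigr)=1 .
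\]
So the expected maximum of this exponent over a family of sets is at most the logarithm of the size of the family.

Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,1]$, and put $U=\{i:\xi_i<\tau_i\}$. Then $\E|U|\le\Gamma/\eps$. Also, $w_i(h)$ is the probability that $i$ belongs to $\{j\in U:\ell(h(x_j),y_j)>\xi_j\}$. Jensen's inequality and \eqref{eq:sauer} give
\[
\E\sup_h\Bigl(\lambda\sum_{i\notin S}w_i(h)-\lambda'\sum_{i\in S}w_i(h)\Bigr)\le d\log\frac1s+\frac{2s\Gamma}\eps .
\]
By the choice of $h_S$, we have $\E\sum_{i\in S}w_i(h_S)\le L^*(y)/2+1$. Use $\lambda'/\lambda\le(1+\eps)/(1-\eps)$ and $1/\lambda\le2/\eps$, and take $s=\eps^3/8$. Then
\[
(1-\eps)\Gamma\le\frac{1+\eps}{1-\eps}\bigl(L^*(y)+2\bigr)+\frac{4d}\eps\log\frac8{\eps^3},
\]
which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $|\cY|\le q$. For every monotone loss and $\eps\in(0,1]$, there is a deterministic rule $f$, with $f_i(y_{-i})\in\{h(x_i):h\in\cH\}$, such that
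\[
L_y(f)\le(1+\eps)L^*(y)+O\Bigl(\frac{d\log(2/\eps)+\log q}\eps\Bigr)\qquad\text{for all }y.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:round} to the rule of Lemma~\ref{lem:bag}, using a small constant multiple of $\eps$ in both.
\end{proof}

In multiplicative form, the bound of \citet{GQ} has remainder $O(\log|\cH|/\eps)$. For fixed $d$ and $q$, the number of distinct hypotheses on the sample can grow with $n$, whereas the remainder in Theorem~\ref{thm:finite} does not. For labels in $[0,1]$ and a $1$-Lipschitz $\varphi$, rounding the labels to multiples of $1/n$ changes the total loss of any prediction vector by at most $1$. For fixed $\eps$, we then obtain the remainder $O(d+\log n)$. Discretizing a $[0,1]$-valued class and applying the finite-class bound gives $O(d\log n)$.

\section{Application to Regression with Real Labels}\label{sec:real}

When $\cY=\R$, Proposition~\ref{prop:det} rules out a general rounding procedure like Lemma~\ref{lem:round}. The obstruction is that predictors do not know each other's options. We remove it by using candidates that depend on few labels, so that whole intervals of predictors can agree on them.

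The candidates come from the standard construction of compression schemes by boosting \citep{DMY,HKS}. Let $n\ge2$, and let $\bar\ell=\lceil n\ell\rceil/n$ be the loss rounded upward.

\begin{lemma}\label{lem:compress}
There are $k=O(d\log n)$ and $M$ with $\log M=O(d\log^2n)$, sets $T_1,\dots,T_M\subseteq[n]$ of size at most $k$, and vectors $p^1(y),\dots,p^M(y)\in\R^n$, with the following properties. The set $T_1$ is empty. The vector $p^m(y)$ depends only on the labels in $T_m$. For every $y\in\R^n$, some $m$ satisfies
\[
\sum_{i=1}^n\bar\ell(p_i^m(y),y_i)\le L^*(y)+2 .
\]
\end{lemma}

\begin{proof}
A candidate is described by $O(\log n)$ lists. Each list has at most $O(d)$ pairs $(j,t)$, with $j\in[n]$ and $t\in\{0,1/n,\dots,1\}$. For each list, select a hypothesis with $\ell(h(x_j),y_j)\le t$ for all its pairs, using only those pairs and their labels. If there is none, use a fixed hypothesis. The candidate is the pointwise median of the selected hypotheses. The bounds on $k$ and $M$ follow by counting descriptions, and a single empty list gives $T_1=\emptyset$.

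Given $y$, take $h^*$ with loss at most $L^*(y)+1$. Put $t_j=\bar\ell(h^*(x_j),y_j)$ and $I_j=\{a:\ell(a,y_j)\le t_j\}$. By \eqref{eq:sauer}, the sets $\{j:h(x_j)\notin I_j\}$ have VC dimension $O(d)$. The $\eps$-net theorem \citep{HW} gives, for every distribution on $[n]$, a set of $O(d)$ indices such that any hypothesis satisfying their constraints violates constraints of total weight at most $1/3$. These constraints are feasible because of $h^*$.

Boosting \citep{FS} now gives $O(\log n)$ lists such that each constraint is satisfied by a strict majority of the selected hypotheses. Their median lies in every $I_j$. Its rounded loss is at most $\sum_jt_j\le L^*(y)+2$.
\end{proof}

\begin{theorem}\label{thm:real}
Let $\cY=\R$. For every monotone loss and $\eps\in(0,1]$, there is a deterministic rule $f$ such that
\[
L_y(f)\le(1+\eps)L^*(y)+O\Bigl(\frac{d^2\log^4n}{\eps^2}\Bigr)\qquad\text{for all }y.
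\]
\end{theorem}

\begin{proof}
It suffices to obtain the factor $1+O(\eps)$ for $\eps\le1/4$. We may assume $\eps\ge1/n$, since $L_y(f)\le n$ always. Put
\[
q=2nM+1,\qquad E=\Bigl\lceil\frac3\eps\log\frac{4q}\eps\Bigr\rceil=O\Bigl(\frac{d\log^2n}\eps\Bigr),\qquad D=E/\eps .
\]

\emph{Step 1: a rule for one interval.}
Fix an interval $J\subseteq[n]$ and all labels outside $J$. Call candidate $m$ \emph{available} if $T_m\cap J=\emptyset$. The available prediction vectors are now fixed. The \emph{type} of a label $y_j$, $j\in J$, is the vector of rounded losses of the available candidates at $j$. It is determined by membership of $y_j$ in at most $nM$ intervals. So there are at most $q$ types at each index.

Define a randomized rule on $J$ that processes the indices in increasing order. It \emph{serves} $j$ if its expected rounded loss on the earlier indices of $J$ is less than $D$. In that case it draws an available candidate with probability proportional to $\exp(-\eps\bar L)$, where $\bar L$ is the candidate's rounded loss on those earlier indices. Otherwise it takes a null action of loss zero.

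The served indices form a nonempty prefix $P_J$ of $J$. Let $\Lambda_J$ be the expected rounded loss on $P_J$. Then $\Lambda_J\le D+1$, and $\Lambda_J\ge D$ unless $P_J=J$. The Hedge bound of \citet{FS} gives, for every available $m$,
\begin{equation}\label{eq:hedge}
\Lambda_J\le\frac{\eps\sum_{j\in P_J}\bar\ell(p^m_j,y_j)+\log M}{1-e^{-\eps}}\le(1+\eps)\sum_{j\in P_J}\bar\ell(p_j^m,y_j)+E .
\end{equation}
This rule and its rounded losses depend on the labels in $J$ only through their types. Lemma~\ref{lem:round} yields a deterministic rule $f^J$ on $J$. It selects a candidate at every served index, and its loss on $P_J$ is at most $(1+\eps)\Lambda_J+E$. Fix one such rule for every $J$ and every assignment of labels outside $J$.

\emph{Step 2: assigning indices to intervals.}
Split $[n]$ recursively into halves. This gives a binary tree of intervals with at most $\log_2n+2$ levels. Each node has a \emph{pending interval}, which is $[n]$ at the root. A node is \emph{active} if its pending interval $J$ is nonempty. An active node predicts on $P_J$ using $f^J$. The pending interval of each child is its intersection with $J\setminus P_J$. Every index is served exactly once, at the latest at its leaf.

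This is an LOO rule. Suppose predictor $i$ knows a pending interval $J$ that contains $i$. From the labels outside $J$ and those before $i$, it can decide whether $i\in P_J$. If so, it evaluates $f^J$ from $y_{-i}$. If not, $P_J$ ends before $i$, so it can compute $P_J$ and hence the next pending interval that contains $i$.

\emph{Step 3: summing the losses.}
Let $\Lambda$ be the sum of $\Lambda_J$ over the active nodes. Every active node other than the root has a parent with $\Lambda_J\ge D$. There are therefore at most $2\Lambda/D+1$ active nodes, and a charge of $E$ at each of them totals at most $2\eps\Lambda+E$. In particular,
\[
L_y(f)\le(1+3\eps)\Lambda+E .
\]
Let $m$ be the candidate given by Lemma~\ref{lem:compress}. At most $k(\log_2n+2)$ nodes meet $T_m$, and each contributes at most $D+1$ to $\Lambda$. At every other active node, $m$ is available and \eqref{eq:hedge} applies. Hence
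\[
\Lambda\le(1+\eps)(L^*(y)+2)+2\eps\Lambda+E+k(\log_2n+2)(D+1).
\]
The last term is $O(d^2\log^4n/\eps^2)$. Solving for $\Lambda$ completes the proof.
\end{proof}

Theorem~\ref{thm:real} covers, for example, linear regression with unbounded parameters and labels under the loss $\mathbf 1\{|a-y|>1\}$. The finite-class theorem of \citet{GQ} does not apply there, and taking the median of the rule in Lemma~\ref{lem:bag} gives only the leading constant $2+\eps$. For finite classes and continuous losses, their remainder remains the better one.

\section{Conclusion}

For arbitrary base rules and real labels, the median is an optimal deterministic outer layer, and its price is $2\rho/(2\rho-1)$. Randomization halves this price. With $q$ labels, a deterministic rule can approach the randomized factor at an additive cost of order $\log q$, and this cost is necessary. The lower bounds concern arbitrary base rules, and do not say that the level-set rules of MLSA are hard to combine. Indeed, classes of finite pseudo-dimension admit deterministic rules with leading constant $1+\eps$ even for real labels. We have not determined $R_\rho(\kappa,q)$, and we do not know whether the remainder in Theorem~\ref{thm:real} can be made linear in $d$ or independent of $n$.

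\appendix
\section{Precedents for Lemma~\ref{lem:transfer}}

LOO predictors have the same information as players in number-on-forehead communication. In that model, \citet{BDPW} separate deterministic from randomized protocols by a counting argument, using a random function of the inputs visible to one player. Our random signal functions follow that idea. Step~1 of the proof describes a large object approximately by a small random sample of it. This is the fingerprint idea of the container method, as in \citet{ST}. We have not seen the resulting transfer from private signals to fixed public ones stated elsewhere.

\end{document}
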